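# A Short Convergence Proof for Interlaced Gauss–Seidel Algorithms with Full-Rank Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang, Wu and Wang stated two mean-square error bounds for randomized Gauss–Seidel algorithms that solve $WHy=c$ through full-rank factors $W$ and $H$ of inner dimension $k\ge2$. We observe that every update in these algorithms acts on a suitable error vector in the same way, so one application of Pythagoras' theorem covers them all. This gives a short proof of their theorem for inconsistent systems at full strength, with a slightly sharper bound that also holds for consistent data. Their other theorem concerns a cheaper algorithm for consistent systems, and its published proof uses a lemma that we show to be false. We prove that bound with the stated rates, but with one of its two terms multiplied by a factor of at most $12$. We do not decide whether this factor can be removed.

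**Keywords:** Gauss–Seidel algorithm; random projections; matrix factorization; least squares; convergence

## 1. Introduction

Large data matrices are often of low rank and are stored as a product $V=WH$ of two thin factors. A regression problem $Vy=c$ can then be solved without forming $V$, by alternating one iterative step for $Wx=c$ with one for $Hy=x$. The right-hand side of the second system keeps moving, so the analysis must follow errors from one factor to the other.

Strohmer and Vershynin [1] proved linear convergence of the randomized Kaczmarz method, which works with rows. Leventhal and Lewis [2] did the same for the randomized Gauss–Seidel algorithm (GSA), which works with columns. Extended versions are due to Zouzias and Freris [3] and to Ma, Needell and Ramdas [4]. Du [5] rewrote the extended GSA (EGSA) as a column step followed by a row step. Ma, Needell and Ramdas [6] introduced interlaced Kaczmarz methods for factorized systems, and Du [7] studied regularized variants. Chang, Wu and Wang [8] analyzed the two Gauss–Seidel versions considered here.

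For full-rank factors of inner dimension $k\ge2$, we obtain the following.

- **Inconsistent systems.** We prove [8, Theorem 2] in full. A single lemma with a three-sentence proof replaces the separate analyses of the three updates.
- **Consistent systems.** The proof of [8, Theorem 1] relies on [8, Lemma 3], which is false (Example 1). We prove the claimed inequality with its second term multiplied by $6/\varrho_H\le12$, where $\varrho_H$ is the convergence factor of $H$. This falls short of the printed statement, which we neither prove nor refute.

The orthogonal splitting that we use is known. For the row step it appears in the proofs of [5, Theorem 3.4] and [8, Lemma 4]. The simplification comes from noticing that the interlaced column step has exactly the same form, which removes the auxiliary iterate used in [6,8].

The repair of the consistent case needs a second lemma, which we have not found in the literature. It starts from a telescoping identity for second moments that appears, in other coordinates, in the last-iterate analysis of Dereziński and Dong [9]. Our proofs do not invoke any of the cited results.

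Section 2 sets up the problem and Section 3 recalls the algorithms. Section 4 contains the proofs, Section 5 compares them with those of [8], and Section 6 concludes.

## 2. Factorized Regression and the Gauss–Seidel Step

### 2.1. The Factorized Problem

Throughout, $W\in\mathbb C^{m\times k}$ and $H\in\mathbb C^{k\times n}$ have rank $k\ge2$, and $c\in\mathbb C^m$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.

Let $x_{\rm opt}$ be the least-squares solution of $Wx=c$, and let $y_{\rm opt}$ be any least-squares solution of $WHy=c$. Since $W$ is injective and $H$ is surjective,

$$W^*(c-Wx_{\rm opt})=0,\qquad Hy_{\rm opt}=x_{\rm opt}.\tag{1}$$

Let $\sigma_{\min}(A)$ be the smallest nonzero singular value of $A$, and put

$$\varrho_A=1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad \alpha=\varrho_W,\qquad\beta=\varrho_H,\qquad\zeta=\frac\alpha\beta .$$

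The assumption $k\ge2$ is implicit in [8], since $\zeta$ is undefined for $k=1$. It gives $\sigma_{\max}^2(A)+\sigma_{\min}^2(A)\le\|A\|_F^2$ for $A=W,H$. Hence

$$\tfrac12\le\alpha,\beta<1,\qquad \frac{\|H^*v\|^2}{\|H\|_F^2}\le\beta\|v\|^2\quad(v\in\mathbb C^k).\tag{2}$$

### 2.2. The Gauss–Seidel Step

Draw a column $a_j$ of a matrix $A$ with probability $\|a_j\|^2/\|A\|_F^2$. We call $P=a_ja_j^*/\|a_j\|^2$ a *random column projection of $A$*. The corresponding GSA step for $Az=b$ is

$$z'=z+\frac{a_j^*(b-Az)}{\|a_j\|^2}\,e_j,\qquad\text{so that}\qquad Az'=(I-P)Az+Pb.\tag{3}$$

Here $e_j$ is the $j$-th standard basis vector.

## 3. The Random Iterative Algorithms

The initial vectors are arbitrary and deterministic, and all draws are independent. In [8] the vector operations are distributed over several processors, which does not change the iterates.

### 3.1. Consistent Linear Systems

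**Algorithm 1 (interlaced GSA).** For $t=1,2,\dots$:

1. Obtain $x_t$ from $x_{t-1}$ by a GSA step for $Wx=c$, with projection $P_t$.
2. Obtain $y_t$ from $y_{t-1}$ by a GSA step for $Hy=x_t$, with projection $R_t$.

### 3.2. Inconsistent Linear Systems

**Algorithm 2 (interlaced EGSA).** For $t=1,2,\dots$:

1. Obtain $d_t$ from $d_{t-1}$ by a GSA step for $Wd=c$, with projection $P_t$.
2. Set $x_t=(I-Q_t)x_{t-1}+Q_td_t$, where $Q_t$ is a random column projection of $W^*$.
3. Obtain $y_t$ from $y_{t-1}$ by a GSA step for $Hy=x_t$, with projection $R_t$.

Step 2 is the row step of [8] in matrix form. In step 1, [8] prints $Vd_{t-1}$, where the dimensions require $Wd_{t-1}$.

## 4. Convergence Studies

Theorem 1 treats Algorithm 1 and Theorem 2 treats Algorithm 2. The proof of Theorem 2 does not use Lemma 2.

### 4.1. Auxiliary Lemmas

**Lemma 1.** *Let $P$ be a random column projection of a nonzero matrix $A$. Let $(u,v)$ be a pair of random vectors independent of $P$, with $u\in\operatorname{range}(A)$. Then*

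$$\mathbb E\|(I-P)u+Pv\|^2\le\varrho_A\,\mathbb E\|u\|^2+\frac{\mathbb E\|A^*v\|^2}{\|A\|_F^2}.$$

**Proof.** By Pythagoras' theorem, $\|(I-P)u+Pv\|^2=\|u\|^2-u^*Pu+v^*Pv$. Averaging over $P$ replaces it by $\mathbb EP=AA^*/\|A\|_F^2$. Finally, $\|A^*u\|\ge\sigma_{\min}(A)\|u\|$ on the range of $A$. □

Define the errors

$$u_t=x_t-x_{\rm opt},\qquad f_t=Hy_t-Hy_{\rm opt}.$$

Also put $r_t=W(x_t-x_{\rm opt})$ in Algorithm 1 and $r_t=W(d_t-x_{\rm opt})$ in Algorithm 2. By (1), $P_tc=P_tWx_{\rm opt}$ and $f_t=Hy_t-x_{\rm opt}$. So (3) and the row step give

$$
\begin{aligned}
r_t&=(I-P_t)r_{t-1},\\
u_t&=(I-Q_t)u_{t-1}+Q_t(d_t-x_{\rm opt})&&\text{(Algorithm 2 only)},\\
f_t&=(I-R_t)f_{t-1}+R_tu_t .
\end{aligned}
$$

Each projection is drawn after the vectors on which it acts. Moreover, $r_{t-1}\in\operatorname{range}(W)$, and both $W^*$ and $H$ have range $\mathbb C^k$. Lemma 1 with $A=W$, $W^*$ and $H$ therefore gives

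$$\mathbb E\|r_t\|^2\le\alpha\,\mathbb E\|r_{t-1}\|^2\le\dots\le\alpha^t\|r_0\|^2,\tag{4}$$

$$\mathbb E\|u_t\|^2\le\alpha\,\mathbb E\|u_{t-1}\|^2+\frac{\mathbb E\|r_t\|^2}{\|W\|_F^2}\qquad\text{(Algorithm 2 only)},\tag{5}$$

$$\mathbb E\|f_t\|^2\le\beta\,\mathbb E\|f_{t-1}\|^2+\frac{\mathbb E\|H^*u_t\|^2}{\|H\|_F^2}.\tag{6}$$

In Algorithm 1, $\mathbb E\|u_t\|^2$ can increase (Example 1). However, the last term of (6) is an average of second moments along the columns of $H$. It is thus enough to control one direction at a time.

**Lemma 2.** *In Algorithm 1, for every $T\ge0$,*

$$\mathbb E[u_Tu_T^*]\preceq6\,\alpha^{T-1}\|u_0\|^2I .$$

**Proof.** Put $G=W^*W/\|W\|_F^2$, so that $G\succeq(1-\alpha)I$. By (1) and (3), $u_{s+1}=(I-B_s)u_s$. Here the $B_s$ are independent copies of a matrix $B$ that equals $e_ie_i^*G/G_{ii}$ with probability $G_{ii}$. In particular, $\mathbb EB=G$. By homogeneity we may assume $\|u_0\|=1$.

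*Step 1: a telescoping sum.* The linear maps

$$D(S)=\mathbb E[BSB^*]=\operatorname{diag}\big((GSG)_{ii}/G_{ii}\big),$$

$$\Phi(S)=\mathbb E[(I-B)S(I-B)^*]=S-GS-SG+D(S)$$

preserve the order $\preceq$. The matrices $S_s=\mathbb E[u_su_s^*]$ satisfy $S_s=\Phi^s(u_0u_0^*)\preceq\Phi^s(I)$. Also,

$$D(G^{-1})=I,\qquad\Phi(G^{-1})=G^{-1}-I\preceq\alpha G^{-1}.$$

Thus $\Phi^s(I)=\Phi^s(G^{-1})-\Phi^{s+1}(G^{-1})$, and for every $j\ge0$,

$$\sum_{s\ge j}S_s\preceq\sum_{s\ge j}\Phi^s(I)\preceq\Phi^j(G^{-1})\preceq\alpha^jG^{-1}.\tag{7}$$

*Step 2: the worst time and direction.* Choose $t\in\{0,\dots,T\}$ to maximize $\alpha^{-t}\lambda_{\max}(S_t)$. Let $\lambda=\lambda_{\max}(S_t)>0$, with unit eigenvector $h$. It suffices to prove $\lambda\le6\alpha^{t-1}$.

For $0\le j\le t$, maximality gives $S_{t-j}\preceq\alpha^{-j}\lambda I$. Hence

$$\lambda hh^*\preceq S_t=\Phi^j(S_{t-j})\preceq\alpha^{-j}\lambda\,\Phi^j(I).$$

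Multiply by $\alpha^j/\lambda$, sum over $j$ and use (7). This gives $\tau hh^*\preceq G^{-1}$, where $\tau=\sum_{j=0}^t\alpha^j$. Evaluating both quadratic forms at $Gh$ yields $h^*Gh\le1/\tau$.

Put $N=G-(1-\alpha)I$ and $g=Nh$. Since $N$ commutes with $G$ and $0\preceq N\preceq G$,

$$g^*G^{-1}g\le h^*Nh\le\frac1\tau-(1-\alpha)=\frac{\alpha^{t+1}}\tau.\tag{8}$$

*Step 3: drift and noise.* Let $\xi_s=h^*(G-B_s)u_s$, which has mean zero given $B_0,\dots,B_{s-1}$. Then $h^*u_{s+1}=\alpha h^*u_s-g^*u_s+\xi_s$, and so

$$h^*u_t=z_t-\sum_{s<t}\alpha^{t-1-s}g^*u_s,\qquad\text{where }z_0=h^*u_0,\quad z_{s+1}=\alpha z_s+\xi_s.\tag{9}$$

By the Cauchy–Schwarz inequality, (7) and (8), the sum in (9) has second moment at most

$$\tau\sum_{s<t}g^*S_sg\le\tau\,g^*G^{-1}g\le\alpha^{t+1}.$$

For the noise, $\mathbb E|\xi_s|^2\le\mathbb E|h^*B_su_s|^2=h^*D(S_s)h$. Applying $D$ to (7) shows that $q_j:=\sum_{s\ge j}\mathbb E|\xi_s|^2\le\alpha^j$. Since $\xi_s$ is orthogonal to $z_s$ in $L^2$, the numbers $w_s=\mathbb E|z_s|^2+q_s$ satisfy

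$$w_0\le2,\qquad w_{s+1}=\alpha^2w_s+(1-\alpha^2)q_s .$$

As $2\alpha+1-\alpha^2\le2$, induction gives $w_s\le2\alpha^{s-1}$. The triangle inequality in $L^2$, applied to (9), now yields

$$\lambda=\mathbb E|h^*u_t|^2\le(\sqrt2+\alpha)^2\alpha^{t-1}\le6\alpha^{t-1}.\qquad\square$$

### 4.2. Convergence Analysis

**Theorem 1.** *Let $W$ and $H$ have rank $k\ge2$, and let $WHy=c$ be consistent. For all initial vectors and all $t\ge0$, Algorithm 1 satisfies*

$$\mathbb E\|Hy_t-Hy_{\rm opt}\|^2\le\varrho_H^t\|Hy_0-Hy_{\rm opt}\|^2+\varrho_H^t\,K\sum_{s=0}^{t-1}\zeta^s,\tag{10}$$

*where*

$$K=\min\left\{\frac6{\varrho_H}\|x_0-x_{\rm opt}\|^2,\ \ \frac{\varrho_W\|Wx_0-Wx_{\rm opt}\|^2}{\sigma_{\min}^2(W)}\right\}\le12\,\|x_0-x_{\rm opt}\|^2 .$$

**Proof.** Lemma 2, evaluated at each column of $H$, bounds the last term of (6) by $6\alpha^{t-1}\|u_0\|^2$. By (2) and (4), that term is also at most

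$$\beta\,\mathbb E\|u_t\|^2\le\frac{\beta\alpha^t\|r_0\|^2}{\sigma_{\min}^2(W)}.$$

So it is at most $\beta K\alpha^{t-1}$. Hence $\beta^{-t}\mathbb E\|f_t\|^2$ increases by at most $K\zeta^{t-1}$ at step $t$. Summing the increments gives (10). □

The statement printed in [8, Theorem 1] is (10) with $\|x_0-x_{\rm opt}\|^2$ in place of $K$.

**Theorem 2.** *Let $W$ and $H$ have rank $k\ge2$, and let $c$ be arbitrary. For any initial vectors, put*

$$a=\|x_0-x_{\rm opt}\|^2,\qquad b=\frac{\|Wd_0-Wx_{\rm opt}\|^2}{\|W\|_F^2}.$$

*Then, for all $t\ge0$, Algorithm 2 satisfies*

$$\mathbb E\|Hy_t-Hy_{\rm opt}\|^2\le\varrho_H^t\|Hy_0-Hy_{\rm opt}\|^2+\varrho_H^{t+1}\sum_{s=1}^t\zeta^s(a+sb).\tag{11}$$

*In particular, the bounds of* [8, Theorem 2] *hold. That is, the last term of* (11) *may be replaced by*

$$\varrho_H^t\,a\,\frac{1-\zeta^{t+1}}{1-\zeta}+\varrho_H^t\,b\left[\frac{\zeta(1-\zeta^t)}{(1-\zeta)^2}-\frac{t\zeta^{t+1}}{1-\zeta}\right]\qquad\text{if }\zeta\ne1,\tag{12}$$

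$$t\,\varrho_H^t\,a+\frac{t(t+1)}2\,\varrho_H^t\,b\qquad\text{if }\zeta=1.\tag{13}$$

**Proof.** By (4) and (5), $\alpha^{-t}\mathbb E\|u_t\|^2$ increases by at most $b$ at each step. So $\mathbb E\|u_t\|^2\le\alpha^t(a+tb)$. By (2) and (6), $\beta^{-t}\mathbb E\|f_t\|^2$ then increases by at most $\beta\zeta^t(a+tb)$ at step $t$. Summing the increments gives (11).

Expression (12) equals $\beta^t\sum_{s=0}^t\zeta^s(a+sb)$, and (13) equals $\beta^t\sum_{s=1}^t(a+sb)$. Since $\beta<1$, each is at least the last term of (11) in its case. □

## 5. Comparison with the Earlier Proofs

### 5.1. Inconsistent Systems

The proof of [8, Theorem 2] has three separate parts.

1. The step for $H$ is compared with an auxiliary iterate that uses the exact right-hand side. This takes two orthogonality relations and a chain of nine steps [8, Lemma 2].
2. The row and column steps for $W$ each receive their own computation [8, Lemma 4].
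3. The resulting recursion is solved separately for $\zeta\ne1$ and $\zeta=1$.

Here Lemma 1 does the work of the first two parts, with no auxiliary iterate. Dividing by $\alpha^t$ and $\beta^t$ then turns the recursions into telescoping sums, so (11) is proved without cases. Neither inconsistency nor the range conditions that [8] places on the initial vectors is needed.

### 5.2. Consistent Systems

The proof of [8, Theorem 1] uses the inequality

$$\mathbb E\|x_t-x_{\rm opt}\|^2\le\varrho_W^t\|x_0-x_{\rm opt}\|^2$$

for the GSA. It is stated as [8, Lemma 3], with a reference to [2, Theorem 4.2]. That theorem concerns the Kaczmarz method. The result for the GSA, [2, Theorem 3.6], bounds $\|W(x_t-x_{\rm opt})\|$ instead, as in (4). The Euclidean version fails.

**Example 1.** Let $W$ be the $5\times4$ matrix consisting of a row of ones above the identity $I_4$. Take $c=0$ and $x_0=(1,1,1,1)^T$. Then $x_{\rm opt}=0$, $W^*Wx_0=5x_0$, and every column has squared norm $2$. Whichever column is drawn, one coordinate of $x_0$ becomes $1-5/2=-3/2$. Therefore

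$$\|x_1-x_{\rm opt}\|^2=\tfrac{21}4>4=\|x_0-x_{\rm opt}\|^2 .$$

This example refutes the lemma, but not the theorem that was deduced from it. Lemma 1 alone gives (10) with the second expression in $K$, which can be as large as the squared condition number of $W$ times $\varrho_W\|x_0-x_{\rm opt}\|^2$. Lemma 2 removes that dependence.

The printed constant is valid if the first step of Algorithm 1 is replaced by a Kaczmarz step. To see this, run Algorithm 2 with $d_0=x_{\rm opt}$, so that $d_t=x_{\rm opt}$ for all $t$. For a consistent system $Wd_t=c$, so the row step is the usual Kaczmarz step for $Wx=c$ and requires no knowledge of $x_{\rm opt}$. With $b=0$, (11) becomes (10) with $K=\varrho_W\|x_0-x_{\rm opt}\|^2$.

## 6. Conclusions

All three updates of the interlaced EGSA have the form $u\mapsto(I-P)u+Pv$. For full-rank factors with $k\ge2$, this reduces [8, Theorem 2] to one orthogonality identity and two telescoping sums. For the interlaced GSA, a directional second-moment bound replaces the false Euclidean contraction. It gives [8, Theorem 1] up to a factor $6/\varrho_H\le12$ in the second term. Whether that factor can be replaced by $1$ is left open.
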